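# Random Pulls Cannot Reliably Find Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Pull-based Epidemic Learning (RPEL) brings every honest node to an approximate stationary point with logarithmically many random pulls per round, although $b$ of the $n$ nodes are Byzantine. We show that no algorithm communicating in this way can efficiently extend the guarantee to local minima. When $b\ge 8^d\sqrt n$, some honest node misses every approximate local minimum with probability at least $b/(50n)$, unless it downloads more than $2^{d/20}$ bits. This holds for smooth objectives on $\mathbb R^d$ with exact gradients and vanishing heterogeneity, and the nodes are not required to agree on a model. For a constant Byzantine fraction, the bound is $n^{\Omega(1)}$ bits in dimension $O(\log n)$. On our instances the failure probability is optimal up to a constant, since copying one random peer attains it.

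## 1 Introduction

Random sampling makes robust peer-to-peer learning cheap. In RPEL (El Mrini et al., 2025), each node pulls the models of a few uniformly random peers and aggregates them robustly. The probability that attackers dominate a sample falls exponentially with its size. Logarithmic samples therefore protect every honest node, including one whose own data are uninformative.

The resulting guarantee bounds the gradient, so it allows the output to be a saddle point. A trusted server can remove this weakness at polynomial cost (Yin et al., 2019). One might expect that added perturbations, or a better aggregation rule, would do the same for random pulls.

We prove that no such modification exists. A node without useful data can trust a model only when several peers vouch for it. But local minima cannot be selected continuously from the data, even by short lists. Attackers can exploit this to keep every local minimum unpopular, and then forge recommendations that look genuine.

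**Contributions.**

- **A lower bound for all pull algorithms.** Under RPEL's per-node criterion, applied to local minima, the failure probability stays at $\Omega(b/n)$ up to an exponential download. Computation and memory are unrestricted, identities are authenticated, and the Byzantine set is fixed in advance.
- **Dispersion and forgery.** We show that static attackers can spread a node's output distribution over exponentially many candidates. We then show that any such distribution can be contaminated.
- **Upper bounds that locate the barrier.** Stationary points need only polynomially many bits on the same class. On the hard instances, one pull matches the lower bound, and requests carrying a short question defeat it.

## 2 Related Work

**Byzantine distributed learning.** Karimireddy et al. (2022) prove the heterogeneity floor $\Omega(bG^2/n)$. Shi et al. (2025) give oracle lower bounds for methods built on robust aggregators. These bounds also hold with a server, so they do not measure the cost of random communication. Yin et al. (2019) and Allen-Zhu et al. (2021) escape saddle points with a server. Kontogiannis et al. (2024) study the computational hardness of second-order stationarity.

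**Adversarial gossip.** The closest lower bound we know is due to Haeupler et al. (2025): after $Q$ pulls, a node has heard only from attackers with probability about $(b/n)^Q$. Our bound does not decrease with $Q$. Boczkowski et al. (2018) show that a single source is hard to hear under noisy pulls. Doerr et al. (2011) obtain fast almost-everywhere consensus against about $\sqrt n$ corruptions.

**Agreement.** Bar-Joseph and Ben-Or (1998), Lewko and Lewko (2013), and Efron (2026) prove lower bounds for randomized agreement under adaptive corruption. Our corruption is static, and our task has no agreement requirement. We borrow from Lewko and Lewko the combination of backward-defined sets of configurations with concentration of measure.

**Other techniques.** Subdividing families of executions comes from set agreement (Chaudhuri et al., 2000). Chase et al. (2023) apply the Poincaré–Miranda theorem to list replicability. Our forgery analysis uses the compression idea of Katz and Trevisan (2000), and the conditioning technique of Montanari (2008) and Raghavendra and Tan (2012).

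## 3 Problem Statement

### 3.1 Setting

Node $i$ has an objective $f_i:\mathbb R^d\to\mathbb R$, which it may know completely. Let $\mathcal H$ be the honest set and $F_{\mathcal H}=|\mathcal H|^{-1}\sum_{i\in\mathcal H}f_i$.

The class $\mathcal F$ consists of instances in which every $f_i$ takes values in $[-d,d]$, has a $d^2$-Lipschitz gradient and a $d^3$-Lipschitz Hessian, and

$$\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla f_i(x)-\nabla F_{\mathcal H}(x)\|^2\le G^2:=\frac{3d^3}{n}\qquad\text{for all }x.$$

These instances satisfy RPEL's assumptions with zero noise. Its criterion, *$(b,\varepsilon)$-resilience*, asks that $\mathbb E\|\nabla F_{\mathcal H}(\hat x_i)\|^2\le\varepsilon$ for each honest output $\hat x_i$.

**Definition 3.1.** A point $x$ is an *approximate local minimum* of $F$ if $\|\nabla F(x)\|\le d^{-4}$ and $\nabla^2F(x)\succeq-d^{-4}I$.

### 3.2 Threat model

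At most $b<n/2$ nodes, fixed before the execution, are Byzantine. As in RPEL, they see all current states and may answer different nodes differently. They are computationally unbounded. They cannot foresee random choices or answer under another identity.

### 3.3 Communication model

A *pull algorithm* runs for $T$ synchronous rounds, using private randomness. In each round, every node does the following.

1. It prepares an $m$-bit answer for each possible requester.
2. It samples $s$ nodes independently and uniformly, and receives their identities and answers.
3. It updates its state arbitrarily.

Requests carry no content, and serving one does not change a node's state. The *download* is $sT(m+\lceil\log_2n\rceil)$ bits.

Sampling $s\le n/4$ distinct peers, as RPEL does, can be emulated with $O(s+\log(nT))$ independent pulls per round, except with probability $n^{-2}$.

## 4 The Attack

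Assume $8^d\sqrt n\le b<n/2$, and fix an algorithm with download at most $2^{d/20}$. Prepend a round of blank answers, so that initial states are deterministic, and count it in $T$. Put

$$Q=sT,\quad B=2\lceil2^{d/20}\rceil,\quad M=2^{d-1},\quad K=\lceil\sqrt n\rceil,\quad \delta=\frac b{4n},\quad \rho=\frac\delta{2Q}.$$

The download is at most $B$, so $Q\le B$ and $T\log_2n\le B$. Asymptotic notation refers to $d\to\infty$, uniformly in all other parameters.

### 4.1 Hard instances

For $g:\{\pm1\}^d\to[0,d]$ with multilinear extension $\tilde g$, define

$$F_g(x)=\tilde g(\sin x)-\tfrac1{16}\|\sin x\|^2,$$

where the sine acts coordinatewise.

Call the $M$ strings in $\{\pm1\}^{d-1}$ *leaves*. Each of the $M-1$ shorter strings $u$ has a parameter $\theta_u\in[-1,1]$. Each leaf $v$ has a bit $X_v\in\{\pm1\}$, and we write $\theta_v=-X_v$ in the recursion

$$g^d(c)=0,\qquad g^l(c)=\min\{d-l,\ 2d(\theta_{c_{\le l}}c_{l+1})_++g^{l+1}(c)\}.$$

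Set $g_{\theta,X}=g^0$. A leaf $v$ is *closed* if $\theta_{v_{\le l}}v_{l+1}\ge1/2$ for some $0\le l\le d-2$, and *open* otherwise.

Node $n$, the *newcomer*, has objective $F_0$, which reveals nothing about $(\theta,X)$. Each *informed node* $j<n$ has objective $F_{g_j}$, where

$$g_j=g_{\theta^{(j)},X},\qquad \theta^{(j)}_u=\tfrac1n\lfloor n\theta_u+j/n\rfloor.$$

For an output $x$, write $\operatorname{sign}(\sin x)=(C,\beta)$, with $C$ a leaf, $\beta$ a bit, and $\operatorname{sign}(0)=1$. The output *errs* if $C$ is closed or $\beta\ne X_C$.

**Lemma 4.1.** *For large $d$ and any $\mathcal H$ with $|\mathcal H|\ge n/2$, the instance belongs to $\mathcal F$. An output that errs is not an approximate local minimum of $F_{\mathcal H}$.*

### 4.2 Algorithm

A node's *state* records its objective and all answers it has received or prepared. On our instances there are finitely many states. Given all states, the nodes' private coins are independent, so each node acts through a Markov kernel depending only on its own state and new answers. Extend these kernels arbitrarily to impossible states.

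The attackers simulate a game with $N=n-1+K$ agents: the informed nodes and $K$ copies of the newcomer. A configuration $z$ lists their states. Let $P_z$ be the empirical distribution of the $N$ pairs (identity, state).

A *true answer* in round $t$ consists of a uniform informed identity $j$ and the answer that $j$ prepared for the newcomer. An *exposed answer* is generated as follows, using a *forging rule* $\Pi$.

- Draw a reference sample $\Xi$ of $\ell$ independent true answers, with $\ell$ uniform in $\{0,\dots,B^8-1\}$.
- With probability $1-\delta$, return a fresh true answer.
- Otherwise return a *forged* answer: a uniform informed identity $j$, with a message drawn from $\Pi_t(\cdot\mid j,\Xi)$.

**Algorithm 1 (the game).** *Input: a forging rule and a steering strategy.*

1. Draw $X$ uniformly. The strategy chooses $\theta\in[-1,1]^{M-1}\cap n^{-3}\mathbb Z^{M-1}$.
2. In each round, from configuration $z$:
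   - The strategy chooses a *source*: a distribution $S$ on (identity, state) pairs with $S\ge(1-\rho)P_z$ pointwise.
   - Each informed node makes its $s$ pulls independently from $S$.
   - Each copy receives $s$ independent exposed answers.
   - All agents update according to the algorithm.

Let $q_{\rm copy}$ be the probability that a uniformly chosen copy errs.

**Lemma 4.2 (Simulation).** *There are an instance, a fixed set of at most $b$ Byzantine informed nodes, and an attack under which the newcomer errs with probability at least $q_{\rm copy}-Q^2/n-e^{-b/6}$.*

## 5 Theoretical Analysis

### 5.1 Reduction to a silent newcomer

A *silent newcomer* runs the newcomer's program on fresh exposed answers but has no influence on the game. Let $q_{\rm sil}$ be its error probability. With so many copies competing for attention, being heard is of little use.

**Lemma 5.1 (Silence).** $|\sqrt{q_{\rm copy}}-\sqrt{q_{\rm sil}}|\le T\sqrt{B/K}$.

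Let $W=(X,\theta,z^T)$, where $z^T$ is the final configuration. Let $p_v=p_v(z^T)$ be the probability, given $W$, that the silent newcomer outputs leaf $v$.

Call $\Pi$ *calibrated* if $\Pi_t(\cdot\mid j,\Xi)$ is the conditional law of $j$'s round-$t$ answer to the newcomer, given only a fresh reference sample $\Xi$. This law is computed in the game played with $\Pi$ itself.

**Lemma 5.2 (Dispersion).** *For large $d$, there are a randomized steering strategy and a calibrated forging rule such that*

$$\mathbb E\max_{v\text{ open}}p_v\le 3/M.\tag{1}$$

**Lemma 5.3 (Forgery).** *For large $d$, calibration and (1) imply $q_{\rm sil}\ge\delta/10$.*

### 5.2 Lower bound

**Theorem 5.4.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$ and $8^d\sqrt n\le b<n/2$. For every pull algorithm with download at most $2^{d/20}$, there are an instance in $\mathcal F$, an attack by at most $b$ nodes, and an honest node $i$ such that*

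$$\mathbb P\big(\hat x_i\text{ is not an approximate local minimum of }F_{\mathcal H}\big)\ge\frac b{50n}.$$

For constant $b/n$, the choice $d=\lfloor\log_8(b/\sqrt n)\rfloor$ shows that a smaller failure probability requires $\Omega(n^{1/120})$ bits.

**Corollary 5.5.** *Suppose the algorithm is also $(b,\varepsilon)$-resilient on $\mathcal F$, with $\varepsilon\le b/(100nd^8)$. Then, with probability at least $b/(100n)$, node $i$ outputs an approximate strict saddle: the gradient norm is at most $d^{-4}$, and the Hessian has an eigenvalue below $-d^{-4}$.*

### 5.3 Discussion

RPEL's bounds count real vectors. The next result confirms that stationarity is also cheap when communication is counted in bits.

**Proposition 5.6.** *If $b\le n/20$ and $\varepsilon\ge340G^2$, some pull algorithm with download $\operatorname{poly}(d,\log n,1/\varepsilon)$ is $(b,\varepsilon)$-resilient on $\mathcal F$.*

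The failure probability in Theorem 5.4 is tight on our instances, and the absence of content in requests is essential.

**Proposition 5.7.** *On the instances of Section 4.1:*

1. *One pull of a $d$-bit message lets each honest node output a local minimum with probability at least $1-(b+1)/n$.*
2. *If $b\le n/3$ and requests may carry $d$ bits, then $O(\log^2n)$ pulls per node suffice for all honest nodes to do so with probability $1-1/n$.*

The theorem concerns the worst honest node, as RPEL's criterion does. It gives no comparable bound for the average node. It does not cover computationally bounded attackers, or a shared random seed drawn independently of the data. The exponents are not optimized, and the result is asymptotic.

## 6 Conclusion

RPEL's exponential gain in reliability does not extend from stationary points to local minima. On our instances, $2^{d/20}$ pulled bits improve on copying one random peer by at most a constant factor. An efficient second-order version of RPEL must therefore use more than content-free uniform pulls, for example by letting a node ask about a model of its choice.

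## A Proofs

### A.1 Notations and standard results

We write $\operatorname{dist}$ for Hamming distance and $\operatorname{TV}$ for total variation distance. Information is measured in bits. We use the following results.

- **McDiarmid.** Consider a function of $N$ independent variables with bounded differences $1$. Each one-sided deviation of $\sqrt{N\lambda}$ from its mean has probability at most $e^{-2\lambda}$. Hence, under a product measure, $\mathbb P(Z)\ge e^{-\lambda}$ implies $\mathbb P(\operatorname{dist}(y,Z)>2\sqrt{N\lambda})\le e^{-2\lambda}$.
- **Correlated sampling** (Kleinberg and Tardos, 2002). Any family of distributions on a finite set can be coupled so that each pair disagrees with probability at most twice its total variation distance.
- **Poincaré–Miranda.** A continuous $\Phi:[-1,1]^k\to\mathbb R^k$ has a zero if $\theta_u\Phi_u(\theta)\ge0$ whenever $|\theta_u|=1$.
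- **Kakutani.** A correspondence from a nonempty compact convex Euclidean set to itself has a fixed point if it has a closed graph and nonempty convex values.
- **Pinsker and Hellinger.** Both $\operatorname{TV}(P,P')^2$ and $(\sqrt{P(E)}-\sqrt{P'(E)})^2$, for any event $E$, are at most $\operatorname{KL}(P\|P')$.

### A.2 A useful lemma

For a finite random variable $Y$, let

$$\mathcal L(Y)=\{v:\max_\beta\mathbb P(X_v=\beta\mid Y)\ge3/4\}.$$

**Lemma A.1.** *We have $\mathbb E|\mathcal L(Y)|\le6H(Y)$. If $(C,\beta)$ and an event $E$ are generated from $Y$ and independent coins, then*

$$\mathbb P(E,\ \beta\ne X_C)\ge\tfrac14\,\mathbb P(E,\ C\notin\mathcal L(Y)).$$

*Proof.* The bits of $X$ are independent, so $\sum_vI(X_v;Y)\le H(Y)$. The binary entropy of $1/4$ is below $5/6$, so $I(X_v;Y)\ge\mathbb P(v\in\mathcal L(Y))/6$. The second claim follows by conditioning on $Y$ and the coins. ∎

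### A.3 Proof of Lemma 4.1

**Regularity.** On $[-1,1]^d$, every partial derivative of $\tilde g$ of positive order is bounded by $d/2$. Thus all partial derivatives of $F_g$ of orders one to three are bounded by $d$. This gives the Lipschitz bounds. Also $-d/16\le F_g\le d$.

Write $g=g_{\theta,X}$. The recursion gives $\|g_j-g\|_\infty\le2d^2/n$. For any $g'$, we have $\|\nabla F_g-\nabla F_{g'}\|\le\sqrt d\,\|g-g'\|_\infty$. The heterogeneity is therefore at most

$$d\big[(2d^2/n)^2+2d^2/n\big]\le G^2.$$

Moreover, $F_{\mathcal H}=F_{\bar g}$ for a function $\bar g$ with $\|\bar g-g\|_\infty\le4d^2/n$.

**Local minima lie near good corners.** Let $x$ be an approximate local minimum of $F_{\bar g}$. Put $y=\sin x$, $c=\operatorname{sign}(y)$, and $u_k=\partial_k\tilde{\bar g}(y)-y_k/8$. Then

$$\partial_kF_{\bar g}=u_k\cos x_k,\qquad \partial_k^2F_{\bar g}=-y_ku_k-\tfrac18\cos^2x_k.\tag{2}$$

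Hence $|u_k\cos x_k|\le d^{-4}$ and $y_ku_k+\frac18\cos^2x_k\le d^{-4}$. Multiplying the second inequality by $|\cos x_k|$ gives $|\cos x_k|^3\le16d^{-4}$. So $|y_k-c_k|\le\cos^2x_k=O(d^{-8/3})$.

Let $c^{(k)}$ be $c$ with coordinate $k$ flipped. Then

$$\tfrac12\big(\bar g(c)-\bar g(c^{(k)})\big)=c_k\partial_k\tilde{\bar g}(c)\le y_k\partial_k\tilde{\bar g}(y)+O(d^{-2/3})\le\tfrac18+o(1).$$

Consequently $g(c)-g(c^{(k)})<1$ for every $k$.

**Errors give bad corners.** If $c$ errs, some penalty in the recursion is at least $d$. So there is a smallest $l$ with $g^l(c)=d-l$. Since $g^{l+1}\le d-l-1$, the penalty at level $l$ is positive. Flipping $c_{l+1}$ removes it and lowers $g^l$ by at least $1$.

Earlier penalties are unchanged, and no earlier cap is active at $c$. Thus $g$ also drops by at least $1$, which contradicts the preceding conclusion. ∎

### A.4 Proof of Lemma 4.2

Before the execution, mark each pull of each informed node independently with probability $2\rho$. Independently, designate each informed node a *liar* with probability $\delta$. Corrupt the liars and the nodes with a marked pull. Their expected number is at most $n(2\rho Q+\delta)=b/2$. By Chernoff's bound, there are more than $b$ with probability at most $e^{-b/6}$.

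The real newcomer plays a uniformly chosen copy, and the attackers simulate the others. Let $R_z$ be the empirical distribution of the $n$ real (identity, state) pairs. Since $K\le\rho n$, every source satisfies

$$S\ge(1-\rho)\tfrac nNR_z\ge(1-2\rho)R_z.$$

On a marked pull, the corrupted node pretends to have sampled from $(S-(1-2\rho)R_z)/(2\rho)$. Otherwise it updates honestly. Current marks are independent of the past, so all informed pulls are independent with law $S$, whichever copy is real.

Corrupted nodes give their prepared answers, except that liars forge their answers to the newcomer. This reproduces the game until the newcomer pulls itself or pulls some node twice. That has probability at most $Q^2/n$, and the game can then be completed with fresh randomness.

Thus, with probability at least $q_{\rm copy}-Q^2/n-e^{-b/6}$, at most $b$ nodes are corrupted and the newcomer errs. By averaging, the same bound holds conditionally on some instance and some corrupted set of size at most $b$. The attackers draw their remaining choices under this conditioning. ∎

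### A.5 Proof of Lemma 5.1

Let $U^t$ be the silent newcomer's round-$t$ answers. In hybrid $t$, take the state $z_i^t$ of a uniformly chosen copy $i$ and continue it silently on $U^{>t}$. Hybrid $0$ errs with probability $q_{\rm sil}$, and hybrid $T$ with probability $q_{\rm copy}$.

Let $\mathcal P$ denote the game before round $t$, including $X$, $\theta$ and the strategy. Given $\mathcal P$, the copies' next states are independent. Therefore

$$\sum_{i=1}^KI(z_i^t;U^{>t}\mid\mathcal P)\le H(U^{>t})\le B.$$

Given $\mathcal P$ and $i$, hybrid $t$ uses the joint law of $(z_i^t,U^{>t})$. Hybrid $t-1$ uses the product of its marginals. Their divergence is thus at most $B/K$, so the square roots of their error probabilities differ by at most $\sqrt{B/K}$. Sum over $t$. ∎

### A.6 Proof of Lemma 5.2

We first obtain (1) for arbitrary fixed $X$ and $\Pi$, and then arrange calibration.

**Step 1: backward sets.** Put $\tau=1/(MT)$. Let $Z_T^\theta$ contain the configurations in which some leaf open under $\theta$ has $p_v>2/M$. For $t<T$, let $Z_t^\theta$ contain those from which *every* source leads into $Z_{t+1}^\theta$ with probability greater than $\tau$.

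If the initial configuration for some $\theta$ lies outside $Z_0^\theta$, the strategy can stay outside these sets with probability at least $1-T\tau$. This proves (1). Suppose instead that every initial configuration lies in its set $Z_0^\theta$.

**Step 2: a nearly continuous family of configurations.** Define

$$h_t=n^{-3(t+1)},\qquad \mathcal G_t=[-1,1]^{M-1}\cap h_t\mathbb Z^{M-1}.$$

Choose $\lambda=O(MB)$ with $e^\lambda\ge\max\{1/\tau,2|\mathcal G_T|\}$. Set

$$D_t=M+t\big(K+1+5\sqrt{N\lambda}\big).$$

Then $D_T=O(B^{3/2}\sqrt{nM})$. Since $b\ge8^d\sqrt n$ and hence $\sqrt n\ge8^d$, for large $d$ we have

$$MD_T\le\rho N,\qquad B^9D_T/(n-1)\le1/M.\tag{3}$$

We assign to each $a\in\mathcal G_t$ an origin $o_t(a)\in\mathcal G_0$ and a configuration $z_t(a)\in Z_t^{o_t(a)}$ such that:

1. $\|o_t(a)-a\|_\infty\le\sum_{t'<t}h_{t'}$;
2. $\|a-a'\|_\infty\le3h_t$ implies $\operatorname{dist}(z_t(a),z_t(a'))\le D_t$.

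At time $0$, take $o_0(a)=a$ and the initial configuration. Moving one parameter by at most $3n^{-3}$ changes its rounding at no more than one informed node. This gives property 2.

For the induction step, let $a$ be any point of the cube and $c\in\mathcal G_t$. With a single $U$ uniform in $[0,1)$, define

$$\omega_c(a)=\mathbb P\big(h_t\lfloor a/h_t+U\mathbf 1\rfloor=c\big).$$

These weights sum to $1$. At most $M$ are positive, and those satisfy $\|c-a\|_\infty<h_t$. Also,

$$\sum_c|\omega_c(a)-\omega_c(a')|\le2\|a-a'\|_1/h_t.$$

For $a\in\mathcal G_{t+1}$, let its parent $\pi(a)$ have the largest weight, which is at least $1/M$. Define the pointwise maximum

$$\tilde S_a=\max_c\ \min\{1,M\omega_c(a)\}\,P_{z_t(c)},$$

and let $S_a$ be its normalization. We have $\tilde S_a\ge P_{z_t(\pi(a))}$. By property 2 and (3), its mass is at most $1+MD_t/N\le1+\rho$. So $S_a$ is a valid source at $z_t(\pi(a))$.

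Call $a,a'$ *neighbors* if $\|a-a'\|_\infty\le3h_{t+1}$. Their parents are within $3h_t$ of each other, and

$$\operatorname{TV}(S_a,S_{a'})\le\|\tilde S_a-\tilde S_{a'}\|_1\le6M^2n^{-3}.$$

For all $a$ simultaneously, run one round from $z_t(\pi(a))$ with source $S_a$, obtaining $y(a)$. Use independent correlated sampling for each informed pull, and give each informed node the same coins for all $a$.

For two neighbors, the expected number of informed nodes whose pulls differ is at most $12sM^2n^{-2}\le1$. This number exceeds $1+\sqrt{N\lambda}$ with probability at most $e^{-2\lambda}$.

Each $y(a)$ has a product law, which gives $Z_{t+1}^{o_t(\pi(a))}$ probability above $\tau$. So $y(a)$ is farther than $2\sqrt{N\lambda}$ from that set with probability at most $e^{-2\lambda}$.

There are at most $2|\mathcal G_T|^2$ such exceptional events, so some outcome avoids all of them. Fix it. Put $o_{t+1}(a)=o_t(\pi(a))$, and let $z_{t+1}(a)$ be a point of $Z_{t+1}^{o_{t+1}(a)}$ nearest to $y(a)$. Property 1 is immediate. For neighbors, the distance is at most

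$$D_t+K+(1+\sqrt{N\lambda})+4\sqrt{N\lambda}=D_{t+1}.$$

The four terms count old differences, copies, different pulls, and the two moves to nearest points.

**Step 3: a balanced point.** The silent newcomer's output depends on at most $QB^8\le B^9$ uniformly sampled informed nodes. Hence

$$|p_v(z)-p_v(z')|\le B^9\operatorname{dist}(z,z')/(n-1).\tag{4}$$

Using the weights for $\mathcal G_T$, define the continuous functions

$$\bar p_v(\theta)=\sum_c\omega_c(\theta)\,p_v(z_T(c)),\qquad \chi_v(\theta)=\min\Big\{1,\ 4\big(1-\max_{l\le d-2}\theta_{v_{\le l}}v_{l+1}\big)\Big\},$$

$$\Phi_u(\theta)=-\sum_{v\text{ extending }u}v_{|u|+1}\,\chi_v(\theta)\,\bar p_v(\theta).$$

When $|\theta_u|=1$, the terms with $v_{|u|+1}=\theta_u$ vanish, so $\theta_u\Phi_u\ge0$. Poincaré–Miranda gives a zero $\theta^*$. There the mass $\chi_v\bar p_v$ splits equally at every vertex of the tree. Its total is at most $1$, so each leaf has mass at most $1/M$.

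Choose $a$ with $\omega_a(\theta^*)>0$. Its origin is within $1/4$ of $\theta^*$ in sup norm. Every leaf open under $o_T(a)$ therefore has $\chi_v(\theta^*)=1$, and thus $\bar p_v(\theta^*)\le1/M$. Property 2, (3) and (4) give $p_v(z_T(a))\le2/M$. This contradicts $z_T(a)\in Z_T^{o_T(a)}$.

**Step 4: calibration.** A deterministic strategy specifies $\theta$ for each $X$, and a source for each $(X,t,z)$. These strategies form a compact set. Both the law of $W$ and the left side of (1) are jointly continuous in the strategy and $\Pi$.

Let $\mathcal A(\Pi)$ be the convex hull of the laws of $W$ produced by strategies satisfying (1). It is nonempty by Steps 1–3. Its graph is closed, by compactness and Carathéodory's theorem.

For a law $\mu$ of $W$, let $\mathcal C(\mu)$ be the set of forging rules that equal the required conditional laws under $\mu$. It is nonempty and convex. Its graph is closed, since it is defined by the bilinear equations

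$$\Pi_t(w\mid j,\Xi)\,\mathbb P_\mu(\Xi)=\mathbb P_\mu(\Xi,\ j\text{ answers }w\text{ in round }t).$$

Kakutani's theorem gives $\Pi\in\mathcal C(\mu)$ with $\mu\in\mathcal A(\Pi)$. A mixture of strategies, drawn independently of $X$, realizes $\mu$. ∎

### A.7 Proof of Lemma 5.3

Write the silent newcomer's view as $V=(w_1,\dots,w_Q)$. Its entries are independent given $W$, and it has at most $B$ bits. The output $(C,\beta)$ is generated from $V$ and independent coins. All further views below are independent given $W$.

Suppose that $q_{\rm sil}<\delta/10\le1/80$. Call a leaf *light* if $p_v\le B^{-17}$. By (1) and Markov's inequality,

$$\mathbb P(C\text{ is not light})\le q_{\rm sil}+3B^{17}/M\le1/80+o(1).\tag{5}$$

Define $p_v^r(w)=\mathbb P(C=v\mid W,w_r=w)$, and put $a_r=p_C^r(w_r)$.

**Step 1: one answer usually predicts the output.** Let $\mathcal N$ be the event that $C$ is light and every $a_r<B^{-3}$. We claim that $\mathbb P(\mathcal N)\le1/5$.

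Draw a table $Y$ whose rows are $B^4$ views. Form $V$ by choosing an independent uniform row for each column. This gives $(W,V)$ its correct law. Lemma A.1 yields

$$\mathbb P(C\notin\mathcal L(Y))\le1/20,\qquad \mathbb P(|\mathcal L(Y)|>60B^5)\le1/10.$$

If the claim fails, then with probability at least $1/20$, the event $\mathcal N$ holds and $C$ lies in a list $\mathcal L(Y)$ of size at most $60B^5$. Generate $(V',C')$ independently from the same table. Cauchy–Schwarz, applied conditionally on $(W,Y)$, gives

$$\mathbb P(\mathcal N,\ C'=C)\ge\frac{(1/20)^2}{60B^5}.$$

Let $J$ be the set of columns where the two row choices coincide. It is independent of $(W,V,C)$. Given these variables and $J$, the view $V'$ agrees with $V$ on $J$ and is fresh elsewhere. The contributions to $\mathbb P(\mathcal N,C'=C)$ are therefore at most:

- $B^{-17}$ from $J=\emptyset$;
- $(Q/B^4)B^{-3}\le B^{-6}$ from $|J|=1$;
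- $(Q/B^4)^2\le B^{-6}$ from $|J|\ge2$.

Their sum is $O(B^{-6})$, a contradiction. By the claim and (5), with probability at least $0.78$, $C$ is light and some $a_r\ge B^{-3}$.

**Step 2: identifying that answer without $W$.** Draw a fresh collection $A$ of $B^4$ views. For each $r$, replace entry $r$ of each view by $w_r$, and run the newcomer's program on it with fresh coins. Call $r$ a *witness* if one of these runs outputs leaf $C$. Given $(W,V,C)$, this has probability $1-(1-a_r)^{B^4}$.

Let $E_r$ be the event that $r$ is the first witness. These events are disjoint, and are generated from $(V,A)$ and independent coins.

An index with $a_r\ge B^{-3}$ is a witness except with probability $e^{-B}$. The probability that some witness has $a_r<B^{-6}$ is at most $QB^4B^{-6}\le1/B$. Hence

$$\sum_r\mathbb P(E_r,\ C\text{ light},\ a_r\ge B^{-6})\ge0.77.\tag{6}$$

**Step 3: forgeries are hard to detect.** Let $\Xi_r$ be the reference sample of answer $r$, and put $Y_r=(V_{-r},A,\Xi_r)$. The pair $(V_{-r},A)$ has entropy at most $2B^5$. For fresh true answers $\xi_1,\xi_2,\dots$ of the relevant round, the chain rule gives

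$$\frac1{B^8}\sum_{\ell<B^8}I(\xi_{\ell+1};V_{-r},A\mid\xi_1,\dots,\xi_\ell)\le2B^{-3}.$$

By calibration, the left side is the divergence between the laws of $(w_r,Y_r)$ when answer $r$ is true and when it is forged. These laws are thus within total variation distance $\gamma=\sqrt2B^{-3/2}$, and $Q\gamma=o(1)$. In particular,

$$\sum_r\mathbb P(E_r,\ r\text{ forged})\le\delta(1+Q\gamma)\le1/8+o(1).\tag{7}$$

**Step 4: the other answers do not confirm the output.** For each light leaf $v$, Markov's inequality gives

$$\mathbb P(r\text{ true},\ p_v^r(w_r)\ge B^{-6}\mid W)\le B^6p_v\le B^{-11}.$$

Given $W$, this event is independent of $Y_r$. Also $H(Y_r)=O(B^9)$. Summing over $v\in\mathcal L(Y_r)$ and using Lemma A.1, we obtain

$$\mathbb P\big(r\text{ true},\ C\text{ light},\ a_r\ge B^{-6},\ C\in\mathcal L(Y_r)\big)=O(B^{-2}).$$

Together with (6) and (7), this gives

$$\sum_r\mathbb P(E_r,\ C\notin\mathcal L(Y_r))\ge0.6.$$

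**Step 5: the error.** Whether answer $r$ is forged is independent of $(X,Y_r)$. When it is forged, both $(C,\beta)$ and $E_r$ are generated from $Y_r$ and independent coins. Disjointness of the $E_r$, Lemma A.1 and Step 3 now give

$$q_{\rm sil}\ge\frac\delta4\sum_r\mathbb P\big(E_r,\ C\notin\mathcal L(Y_r)\mid r\text{ forged}\big)\ge\frac\delta4(0.6-Q\gamma)>\frac\delta{10}.$$

This contradicts our assumption. ∎

### A.8 Proofs of Theorem 5.4 and Corollary 5.5

Lemmas 5.2 and 5.3 give a game with $q_{\rm sil}\ge\delta/10$. Since $\delta\ge8^d/(4\sqrt n)$, each of $T^2B/K$, $Q^2/n$ and $e^{-b/6}$ is $o(\delta)$. By Lemmas 5.1 and 4.2, the honest newcomer errs with probability at least

$$(1-o(1))\frac b{40n}\ge\frac b{50n}.$$

Lemma 4.1 completes the theorem.

For the corollary, Markov's inequality bounds the probability of a gradient norm above $d^{-4}$ by $\varepsilon d^8\le b/(100n)$. Subtract this from the theorem's bound. ∎

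### A.9 Proof of Proposition 5.6

Put $L=d^2$. All nodes start at $0$ and run $I=\lceil8d^3/\varepsilon\rceil\le n$ iterations. In each iteration, node $i$ rounds $x_i-\nabla f_i(x_i)/L$ to the grid of spacing $G/(L\sqrt d)$.

Five pull rounds follow, using an approximate-agreement rule in the style of Dolev et al. (1986). In each round, the node replaces every coordinate by the midpoint of the $0.2$- and $0.8$-quantiles of $s=O(\log(nd))$ pulled values. The output is a uniformly chosen iterate.

Let $u_p$ denote the honest $p$-quantile of a coordinate. By Hoeffding's inequality and a union bound, with probability $1-n^{-2}$ the two sample quantiles always lie in $[u_{0.1},u_{0.5}]$ and $[u_{0.5},u_{0.9}]$. Each round then confines the honest values to a subinterval of $[u_{0.1},u_{0.9}]$ of half its length.

Suppose the honest models have diameter at most $G/L$, and fix an honest node $j$. The rounded vectors have root-mean-square distance at most $4G/L$ from $x_j-\nabla F_{\mathcal H}(x_j)/L$. By Markov's inequality in each coordinate, the box with sides $[u_{0.1},u_{0.9}]$ lies within $4\sqrt{10}\,G/L\le13G/L$ of that point. After five rounds the diameter is at most $26G/(32L)$, which restores the hypothesis.

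Every honest node thus performs gradient descent on $F_{\mathcal H}$ with gradient error at most $13G$. The descent lemma bounds its average squared gradient by $4d^3/I+169G^2$. Since $\|\nabla F_{\mathcal H}\|^2\le4d^3$ everywhere, the exceptional event adds at most $G^2$. The total is at most $\varepsilon$.

On the good event, coordinates have magnitude $O(I)$ and lie on a grid $32$ times finer than the rounding grid. Messages of $O(d\log(nd))$ bits therefore suffice. ∎

### A.10 Proof of Proposition 5.7

Suppose $g_j(c)\le\min g_j+1/8$ for some informed node $j$. Then $\bar g(c)-\bar g(c^{(k)})<1/4$ for every $k$. At $x=\pi c/2$, the gradient of $F_{\mathcal H}$ vanishes and its Hessian is diagonal. By (2), the diagonal entries are

$$\tfrac18-\tfrac12\big(\bar g(c)-\bar g(c^{(k)})\big)>0.$$

So $x$ is a strict local minimum.

For part 1, each informed node publishes a minimizer $c$ of its own $g_j$ and outputs $\pi c/2$. The newcomer copies one pulled corner. It can fail only if it pulls itself or an attacker.

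For part 2, the newcomer collects $O(\log n)$ corners. For each one, it asks $O(\log n)$ fresh peers whether that corner is within $1/8$ of their minimum. It outputs $\pi c/2$ for a corner $c$ approved by a majority.

With probability $1-1/n$, some candidate comes from an honest informed node, and every poll has an honest informed majority. That candidate is approved, because the functions $g_j$ differ by $o(1)$. Every approved corner is approved by an honest informed node, and so gives a local minimum. ∎
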